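\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hL}{\widehat{L}}

\title{A Short Proof That Encoders of Reliable Slepian-Wolf Codes
Are Not Strongly Secure for I.I.D.\ Sources of Positive
Conditional Varentropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
Privacy amplification turns a partly secret random variable into a key
that should look uniform to an eavesdropper. The encoder of a
Slepian-Wolf code with optimal rate and vanishing error achieves this
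under the weak security criterion. Watanabe, Matsumoto, and Uyematsu
proved that it fails the two stronger criteria for every finite-alphabet
i.i.d.\ source whose conditional self-information has positive variance.
The divergence from an ideal key grows at least like $\sqrt n$ if the
error probability stays away from one, and the variational distance tends
to one if the error probability vanishes. In this paper, we give a short
proof of these results, including the Gaussian constant in the divergence
bound and the trade-off between error and variational distance. The
divergence bound comes from a pointwise inequality and the central limit
theorem. The variational distance bound comes from the Cauchy-Schwarz
inequality and the Fourier integral of $e^{-|x|}$, with no typical sets
and no normal approximation.
\end{abstract}

\section{Introduction}

In information theoretic key agreement \cite{maurer,ahlswede}, Alice and
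Bob use correlated observations to produce a key that is hidden from an
eavesdropper, Eve. The last stage of such a protocol is privacy
amplification \cite{bennett}. At this stage Alice and Bob both hold $X^n$,
Eve holds $Z^n$, and the key is a function of $X^n$.

The key is judged by comparison with an ideal key, which is uniform and
independent of $Z^n$. In increasing order of strength, one may ask that the
divergence divided by $n$, the variational distance, or the divergence
itself tend to zero. One way to meet the first requirement is to use the
encoder of a Slepian-Wolf code \cite{slepian} for $X^n$ with
side-information $Z^n$, with optimal rate and vanishing error
\cite{ahlswede,muramatsu}. This is a form of the folklore that well
compressed data looks random \cite{han-folklore}.

Hayashi \cite{hayashi} showed that, without side-information, the folklore
fails under the two stronger criteria. Watanabe, Matsumoto, and Uyematsu
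\cite{wmu} proved the corresponding theorem for Slepian-Wolf codes. Suppose
that the source is i.i.d.\ on finite alphabets and that the conditional
varentropy $\sigma^2=\mathrm{Var}[\log P_{X|Z}(X|Z)]$ is positive. Then the
divergence is at least of order $\sqrt n$ when the error probability stays
away from one, and the sum of the error probability and the variational
distance is at least $1-o(1)$. In this paper, we give a shorter proof of
this theorem in its full form \cite[Theorems 4, 6, 10, and 11]{wmu}.

For the divergence criterion, the proof in \cite{wmu} builds an auxiliary
key on an enlarged alphabet, splits its entropy along a threshold set, and
applies the log-sum and data processing inequalities. We replace these
steps by the single line (\ref{eq:one-line}). It rests on the classical
fact that the negative part of a log-likelihood ratio has bounded mean
(see, e.g., \cite{pinsker}). To apply the bound to codes, we use the second
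order converse coding theorem, as \cite{wmu} does. Its short proof is the
standard one \cite{miyake,han-book,wmu}, and we include it for
completeness. Second order bounds for the wider family of R\'enyi criteria
were later studied by Hayashi and Tan \cite{hayashi-tan}.

For the variational distance criterion, the proof in \cite{wmu} modifies
the decoder, embeds the key distributions in the source alphabet, divides
that alphabet into three regions, and estimates the middle one by the
Berry-Esseen theorem. Later work gives a shorter route to the conclusion
for codes: one adds the coding converse to a one-shot converse for privacy
amplification, such as those of Watanabe and Hayashi \cite{wh}, Yang,
Schaefer, and Poor \cite{ysp}, or Berta, Cheng, and Tomamichel \cite{bct}.
That route still sets thresholds on the self-information, and uses a normal
approximation to show that little probability lies between them. Our proof
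has neither step. The Cauchy-Schwarz inequality removes the code from the
problem, and a Fourier integral removes its size, which enters only as a
phase. What is left is the $n$th power of a number that is almost
everywhere smaller than one.

The ingredients of this argument have the following origins. The first
inequality in (\ref{eq:chain}) is \cite[Lemma 5]{ysp}, and the comparison
(\ref{eq:compare}) behind it is standard; it is used, for example, in
\cite{wh,bct}. The square root of an expectation of the form
$\E[e^{-|L|}]$ appears in the achievability bound \cite[Lemma 2]{ysp}.
Bounding concentration by the modulus of a characteristic function is the
method of Esseen \cite{esseen}. Our contribution is to combine these ideas
as in (\ref{eq:cs}) and (\ref{eq:fourier}). We use none of the cited
results without proof.

Section \ref{sec:prelim} sets up the notation. Section \ref{sec:div} treats
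the divergence criterion, Section \ref{sec:var} treats the variational
distance criterion, and Section \ref{sec:conclusion} concludes. The
converse coding theorem is proved in the Appendix.

Finally, the assumption $\sigma>0$ cannot be dropped. If $X$ is uniform and
independent of $Z$, then the identity encoder is decoded without error and
gives an ideal key.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Privacy Amplification}

Let $(X^n,Z^n)$ consist of $n$ independent copies of a pair $(X,Z)$ with
values in a finite set $\cX\times\cZ$. Logarithms are natural, and
$x^+=\max\{x,0\}$. For distributions $P$ and $Q$ on a finite set and a
random variable $A$ with law $P$, the divergence and the variational
distance are
\begin{align}
D(P\|Q)&=\E\left[\log\frac{P(A)}{Q(A)}\right],\nonumber\\
d(P,Q)&=\frac12\sum_a|P(a)-Q(a)|
       =1-\E\left[\min\left\{1,\frac{Q(A)}{P(A)}\right\}\right].
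\label{eq:overlap}
\end{align}
The last equality follows from $|p-q|=p+q-2\min\{p,q\}$.

A function $f_n:\cX^n\to\cM_n=\{1,\ldots,M_n\}$ produces the key
$S_n=f_n(X^n)$. With $P_{U_n}$ uniform on $\cM_n$, put
\[
D(f_n)=D(P_{S_nZ^n}\|P_{U_n}\times P_{Z^n}),\qquad
\Delta(f_n)=d(P_{S_nZ^n},P_{U_n}\times P_{Z^n}).
\]

\begin{definition}
A sequence $\{f_n\}$ meets the \emph{normalized divergence (weak)
criterion} if $D(f_n)/n\to0$, the \emph{variational distance criterion} if
$\Delta(f_n)\to0$, and the \emph{divergence (strong) criterion} if
$D(f_n)\to0$.
\end{definition}

We work with the two random variables
\[
L_n=\log\bigl(M_nP_{X^n|Z^n}(X^n|Z^n)\bigr),\qquad
\hL_n=\log\bigl(M_nP_{S_n|Z^n}(S_n|Z^n)\bigr).
\]
Given $Z^n$, the key $f_n(x^n)$ is at least as probable as the string
$x^n$. Hence
\begin{equation}
L_n\le\hL_n.
\label{eq:compare}
\end{equation}
Since $\hL_n$ is the log-likelihood ratio of the actual distribution to the
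ideal one,
\begin{equation}
D(f_n)=\E[\hL_n],\qquad
1-\Delta(f_n)=\E[\min\{1,e^{-\hL_n}\}],\qquad
\E[e^{-\hL_n}]\le1.
\label{eq:key}
\end{equation}
The last expectation is the ideal probability of the support of
$P_{S_nZ^n}$.

\subsection{Privacy Amplification by a Slepian-Wolf Encoder}

A Slepian-Wolf code $\Phi_n=(\phi_n,\psi_n)$ is a pair of maps
$\phi_n:\cX^n\to\cM_n$ and $\psi_n:\cM_n\times\cZ^n\to\cX^n$. Its error
probability is
\[
\varepsilon(\Phi_n)=\Pr\{\psi_n(\phi_n(X^n),Z^n)\ne X^n\}.
\]
The question is how secure the key is when $f_n=\phi_n$.

Let $\cC_n=\{\cC_{z^n}\}_{z^n\in\cZ^n}$ be a family of subsets of $\cX^n$,
which we call lists, each with at most $M_n$ elements. Let $I_n$ be the
indicator of the event $X^n\in\cC_{Z^n}$. Then
\begin{equation}
\E[I_ne^{-L_n}]\le\sum_{z^n}P_{Z^n}(z^n)\frac{|\cC_{z^n}|}{M_n}\le1.
\label{eq:list}
\end{equation}
A code enters the proofs only through its \emph{decoding lists}
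$\cC_{z^n}=\{\psi_n(s,z^n):s\in\cM_n\}$. A string outside the list is never
decoded correctly, so these lists, and any larger ones, satisfy
\begin{equation}
\E[1-I_n]\le\varepsilon(\Phi_n).
\label{eq:miss}
\end{equation}

Let $N$ be a standard Gaussian variable, with density $g$ and distribution
function $G$. Put $\sigma^2=\mathrm{Var}[\log P_{X|Z}(X|Z)]$ and
\[
b_n=\frac{\log M_n-nH(X|Z)}{\sqrt n},\qquad
V_n=\frac{-\log P_{X^n|Z^n}(X^n|Z^n)-nH(X|Z)}{\sqrt n}.
\]
Then $L_n=\sqrt n\,(b_n-V_n)$, and $V_n$ converges in distribution to
$\sigma N$ by the central limit theorem. The following converse is proved
in the Appendix. We need it only for Corollary \ref{cor:div}.

\begin{theorem}[{\cite[Theorem 4]{wmu}}]
\label{thm:converse}
Let $\sigma>0$ and $b\in\mathbb{R}$. Every sequence of codes with
$\limsup_n\varepsilon(\Phi_n)<1-G(b/\sigma)$ has $\liminf_n b_n\ge b$.
\end{theorem}

\section{Divergence Criterion}
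\label{sec:div}

\subsection{Statement of Result}

The first result bounds the divergence of any key in terms of its length.

\begin{theorem}[{\cite[Theorem 6]{wmu}}]
\label{thm:div}
Let $\sigma>0$, let $f_n:\cX^n\to\cM_n$ be arbitrary functions, and let
$b=\liminf_n b_n$. Then
\begin{equation}
\liminf_{n\to\infty}\frac{D(f_n)}{\sqrt n}
\ge\E[(b-\sigma N)^+]
=\int_{-\infty}^{b/\sigma}(b-\sigma u)g(u)\,du,
\label{eq:div}
\end{equation}
where the bound is read as $0$ for $b=-\infty$ and as $\infty$ for
$b=\infty$.
\end{theorem}

The hypothesis $\frac1n\log M_n\to H(X|Z)$ of \cite{wmu} is not needed.
The right side of (\ref{eq:div}) is positive for every $b>-\infty$. By
Theorem \ref{thm:converse}, codes with $\limsup_n\varepsilon(\Phi_n)<1$
have $b>-\infty$, and codes with $\varepsilon(\Phi_n)\to0$ have $b=\infty$.
This gives the conclusion for encoders.

\begin{corollary}
\label{cor:div}
Let $\sigma>0$. If $\limsup_n\varepsilon(\Phi_n)<1$, then there is $K>0$
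such that $D(\phi_n)\ge K\sqrt n$ for all large $n$. If
$\varepsilon(\Phi_n)\to0$, then $D(\phi_n)/\sqrt n\to\infty$.
\end{corollary}

\subsection{Proof of Theorem \ref{thm:div}}

Every real $x$ satisfies $x^+\le x+e^{-x}$. Therefore (\ref{eq:compare})
and (\ref{eq:key}) give
\begin{equation}
\E[L_n^+]\le\E[\hL_n^+]\le\E[\hL_n]+\E[e^{-\hL_n}]\le D(f_n)+1.
\label{eq:one-line}
\end{equation}
Since $D(f_n)\ge0$, we may assume $b>-\infty$. Fix a real $c<b$. For large
$n$ we have $L_n\ge\sqrt n\,(c-V_n)$, and hence
\[
\liminf_{n\to\infty}\frac{D(f_n)}{\sqrt n}
\ge\liminf_{n\to\infty}\E[(c-V_n)^+]\ge\E[(c-\sigma N)^+].
\]
The last step is Fatou's lemma for convergence in distribution, applied to
the nonnegative continuous function $v\mapsto(c-v)^+$. Let $c\uparrow b$
and use monotone convergence. \qed

\section{Variational Distance Criterion}
\label{sec:var}

\subsection{Statement of Results}

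Following \cite{hayashi,wmu}, we measure how far the source is from being
uniform on lists of a common size.

\begin{definition}
For a family $\cC_n$ of lists with exactly $M_n$ elements each, let
$P_{\cC_n}(x^n,z^n)$ equal $P_{Z^n}(z^n)/M_n$ if $x^n\in\cC_{z^n}$, and $0$
otherwise. Put
\[
\delta(P_{X^nZ^n})=\min_{1\le M_n\le|\cX|^n}\ \min_{\cC_n}\
d(P_{X^nZ^n},P_{\cC_n}).
\]
\end{definition}

For such a family, (\ref{eq:overlap}) reads
\begin{equation}
1-d(P_{X^nZ^n},P_{\cC_n})=\E[I_n\min\{1,e^{-L_n}\}].
\label{eq:flat}
\end{equation}

\begin{theorem}[{\cite[Theorem 10]{wmu}}]
\label{thm:trade}
For every distribution $P_{X^nZ^n}$, i.i.d.\ or not, and every code
$\Phi_n=(\phi_n,\psi_n)$,
\[
\varepsilon(\Phi_n)+\Delta(\phi_n)\ge\delta(P_{X^nZ^n}).
\]
\end{theorem}

The next theorem is \cite[Theorem 11]{wmu} together with an explicit bound.
Put
\[
\chi(t)=\E\bigl[e^{it\log P_{X|Z}(X|Z)}\bigr],\qquad
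\kappa_n=\int_{-\infty}^{\infty}\frac{|\chi(t)|^n}{\pi(1+t^2)}\,dt.
\]

\begin{theorem}
\label{thm:delta}
For an i.i.d.\ source, $\delta(P_{X^nZ^n})\ge1-\sqrt{\kappa_n}$ for every
$n$. If $\sigma>0$, then $\kappa_n\to0$, and so
$\delta(P_{X^nZ^n})\to1$.
\end{theorem}

The two theorems together give the conclusion for encoders, at any rate.

\begin{corollary}
For an i.i.d.\ source with $\sigma>0$, every sequence of codes satisfies
$\liminf_n[\varepsilon(\Phi_n)+\Delta(\phi_n)]\ge1$. In particular,
$\varepsilon(\Phi_n)\to0$ implies $\Delta(\phi_n)\to1$.
\end{corollary}

\subsection{Proof of Theorem \ref{thm:trade}}

Suppose that $M_n\le|\cX|^n$, and enlarge each decoding list to exactly
$M_n$ elements. By (\ref{eq:compare}), (\ref{eq:key}), and (\ref{eq:miss}),
none of which uses independence,
\begin{equation}
1-\Delta(\phi_n)\le\E[\min\{1,e^{-L_n}\}]
\le\varepsilon(\Phi_n)+\E[I_n\min\{1,e^{-L_n}\}].
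\label{eq:chain}
\end{equation}
By (\ref{eq:flat}), the last expectation is at most
$1-\delta(P_{X^nZ^n})$.

If $M_n>|\cX|^n$, use $|\cX|^n$ in place of $M_n$ for the list size and in
$L_n$. This only lowers $L_n$, so (\ref{eq:compare}) still holds and the
same argument applies. \qed

\subsection{Proof of Theorem \ref{thm:delta}}

Take any $M_n$ and any lists of at most $M_n$ elements. Since
$\min\{1,e^{-x}\}=e^{-x/2}e^{-|x|/2}$, the Cauchy-Schwarz inequality and
(\ref{eq:list}) give
\begin{equation}
\bigl(\E[I_n\min\{1,e^{-L_n}\}]\bigr)^2
\le\E[I_ne^{-L_n}]\;\E[e^{-|L_n|}]\le\E[e^{-|L_n|}].
\label{eq:cs}
\end{equation}
The Cauchy density has Fourier transform
$\int e^{itx}\frac{dt}{\pi(1+t^2)}=e^{-|x|}$, and independence gives
$\E[e^{itL_n}]=e^{it\log M_n}\chi(t)^n$. Hence
\begin{equation}
\E[e^{-|L_n|}]
=\int_{-\infty}^{\infty}\frac{e^{it\log M_n}\chi(t)^n}{\pi(1+t^2)}\,dt
\le\kappa_n.
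\label{eq:fourier}
\end{equation}
With (\ref{eq:flat}), this proves $1-\delta(P_{X^nZ^n})\le\sqrt{\kappa_n}$.

If $\sigma>0$, then $\log P_{X|Z}(X|Z)$ takes two values at some distance
$a>0$, each with positive probability. An average of unit complex numbers
has modulus one only if they all agree, so $|\chi(t)|<1$ unless
$at\in2\pi\mathbb{Z}$. Thus $\kappa_n\to0$ by dominated convergence. \qed

\begin{remark}
\label{rem:both}
Although it is not needed above, the same estimate also yields the order
$\sqrt n$ of the divergence, without the Gaussian constant and without the
central limit theorem. Let $h=\E[(1-e^{-L_n})^+]$. Applying
(\ref{eq:miss}), (\ref{eq:cs}), and (\ref{eq:fourier}) to the decoding
lists gives $h\ge1-\varepsilon(\Phi_n)-\sqrt{\kappa_n}$. A shift changes
only the phase in (\ref{eq:fourier}), so $\E[e^{-|L_n-v|}]\le\kappa_n$ for
every real $v$. For $0<x\le u$ we have
$1-e^{-x}\le\int_0^ue^{-|x-v|}dv$, and therefore
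$\Pr\{L_n>u\}\ge h-u\kappa_n$. Integrating over $0\le u\le h/\kappa_n$ and
using (\ref{eq:one-line}), we get
\[
D(\phi_n)\ge
\frac{\bigl[(1-\varepsilon(\Phi_n)-\sqrt{\kappa_n})^+\bigr]^2}{2\kappa_n}-1.
\]
If $\sigma>0$, then $\kappa_n=O(n^{-1/2})$. Indeed, let $p$ and $q$ be the
probabilities of the two values used above. Then
$|\chi(t)|^2\le1-4pq\sin^2(at/2)$, so
$|\chi(t)|^n\le e^{-2npq\sin^2(at/2)}$. This bound has integral
$O(n^{-1/2})$ over each period, and the maxima of $1/(1+t^2)$ over
successive periods are summable.

The resulting rate $1-\delta(P_{X^nZ^n})=O(n^{-1/4})$ is weaker than the
rate that the Berry-Esseen theorem would give. No rate is asserted in
\cite[Theorem 11]{wmu}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For finite-alphabet i.i.d.\ sources with $\sigma>0$, we have reproved that
encoders of Slepian-Wolf codes with vanishing error meet neither the
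divergence criterion nor the variational distance criterion. Both failures
are read off from the one random variable $L_n$, through
\[
D(\phi_n)\ge\E[L_n^+]-1,\qquad
\varepsilon(\Phi_n)+\Delta(\phi_n)\ge1-\sqrt{\E[e^{-|L_n|}]}.
\]

\appendix
\section{Proof of Theorem \ref{thm:converse}}

Suppose that, for some $\gamma>0$, we have $b_n\le b-\gamma$ for infinitely
many $n$. For these $n$, the event $V_n>b$ implies
$e^{-\gamma\sqrt n}e^{-L_n}\ge1$. Using the decoding lists in
(\ref{eq:miss}) and (\ref{eq:list}), we obtain
\[
1-\varepsilon(\Phi_n)\le\E[I_n]
\le\Pr\{V_n\le b\}+e^{-\gamma\sqrt n}\,\E[I_ne^{-L_n}]
\le\Pr\{V_n\le b\}+e^{-\gamma\sqrt n}.
\]
The right side tends to $G(b/\sigma)$. Hence
$\limsup_n\varepsilon(\Phi_n)\ge1-G(b/\sigma)$, contrary to the
hypothesis. \qed

\begin{thebibliography}{99}

\bibitem{ahlswede}
R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and
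cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory},
vol.~39, no.~4, pp.~1121--1132, 1993.

\bibitem{bennett}
C.~H.~Bennett, G.~Brassard, C.~Cr\'epeau, and U.~Maurer, ``Generalized
privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~6,
pp.~1915--1923, 1995.

\bibitem{bct}
M.~Berta, H.-C.~Cheng, and M.~Tomamichel, ``Second-order expansion of
privacy amplification under $f$-divergence criteria,'' arXiv:2609.11794,
2026.

\bibitem{esseen}
C.-G.~Esseen, ``On the Kolmogorov-Rogozin inequality for the concentration
function,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~5,
pp.~210--216, 1966.

\bibitem{han-book}
T.~S.~Han, \emph{Information-Spectrum Methods in Information Theory},
Springer, 2003.

\bibitem{han-folklore}
T.~S.~Han, ``Folklore in source coding: Information-spectrum approach,''
\emph{IEEE Trans. Inf. Theory}, vol.~51, no.~2, pp.~747--753, 2005.

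\bibitem{hayashi}
M.~Hayashi, ``Second-order asymptotics in fixed-length source coding and
intrinsic randomness,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~10,
pp.~4619--4637, 2008. arXiv:cs/0503089.

\bibitem{hayashi-tan}
M.~Hayashi and V.~Y.~F.~Tan, ``Equivocations, exponents and second-order
coding rates under various R\'enyi information measures,''
arXiv:1504.02536, 2015.

\bibitem{maurer}
U.~Maurer, ``Secret key agreement by public discussion from common
information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3,
pp.~733--742, 1993.

\bibitem{miyake}
S.~Miyake and F.~Kanaya, ``Coding theorems on correlated general sources,''
\emph{IEICE Trans. Fundamentals}, vol.~E78-A, no.~9, pp.~1063--1070, 1995.

\bibitem{muramatsu}
J.~Muramatsu, ``Secret key agreement from correlated source outputs using
low density parity check matrices,'' \emph{IEICE Trans. Fundamentals},
vol.~E89-A, no.~7, pp.~2036--2046, 2006.

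\bibitem{pinsker}
M.~S.~Pinsker, \emph{Information and Information Stability of Random
Variables and Processes}, Holden-Day, 1964.

\bibitem{slepian}
D.~Slepian and J.~K.~Wolf, ``Noiseless coding of correlated information
sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4, pp.~471--480,
1973.

\bibitem{wh}
S.~Watanabe and M.~Hayashi, ``Non-asymptotic analysis of privacy
amplification via R\'enyi entropy and inf-spectral entropy,''
arXiv:1211.5252, 2012.

\bibitem{wmu}
S.~Watanabe, R.~Matsumoto, and T.~Uyematsu, ``Strongly secure privacy
amplification cannot be obtained by encoder of Slepian-Wolf code,''
\emph{IEICE Trans. Fundamentals}, vol.~E93-A, no.~9, pp.~1650--1659, 2010.
arXiv:0906.2582.

\bibitem{ysp}
W.~Yang, R.~F.~Schaefer, and H.~V.~Poor, ``Wiretap channels: Nonasymptotic
fundamental limits,'' arXiv:1706.03866, 2017.

\end{thebibliography}
\end{document}
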